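# Sharp Variance-Dependent Regret in Metric Spaces: When the Best of Both Worlds Is Possible

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning on a metric state-action space, assuming only that the optimal $Q$-function is Lipschitz. In dimension $d\ge1$, the optimal regret over $K$ episodes is about $K^{(d+1)/(d+2)}$ for stochastic environments and $K^{(d-1)/d}$ for deterministic ones, and the two rates are attained by different algorithms. We determine which guarantees a single algorithm can have at all variance levels simultaneously, up to factors polynomial in the horizon and $\log K$. The best guarantees form a one-parameter family. We attain each of them with a model-free algorithm based on *capped refinement of reference values*, and we prove that no algorithm does better. In particular, one algorithm can be minimax optimal for both deterministic and stochastic environments when the space is finite or $d\ge2$, *but not when $0<d<2$*. For no $d>0$ can one algorithm be optimal at every variance level, and we compute the exact exponent of the loss.

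## 1 Introduction

We consider episodic reinforcement learning (RL) when the state-action space carries a metric and the optimal $Q$-function is Lipschitz. This model has two separate theories. For deterministic systems of dimension $d$, Yang et al. (2019) obtain regret of order $K^{(d-1)/d}$ after $K$ episodes. For stochastic systems, Song and Sun (2019) and Sinclair et al. (2019) obtain $K^{(d+1)/(d+2)}$. Both exponents are optimal. The first result does not cover noise, and the second does not improve when the noise vanishes.

For tabular Markov decision processes (MDPs), Zhou, Zhang and Du (2023) showed that the learner need not know which case it faces. Their regret is the sum of a term that scales with the variance and a term equal, up to logarithms, to the optimal deterministic regret. We ask the corresponding question beyond finite spaces:

> *Can one algorithm be optimal for both deterministic and stochastic environments on a metric space? More generally, what can it guarantee at all variance levels at once?*

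To our knowledge, this has not been answered even for Lipschitz bandits. Two natural approaches fail. ① Running a variance-dependent tabular method on a grid of width $r$ costs $Kr+r^{-d}$ even without noise. This is at best $K^{d/(d+1)}$, which misses the deterministic rate. ② Running a deterministic method until noise is observed can miss an action that earns its value through rare rewards, since such an action looks deterministic for a long time.

### 1.1 Contributions

- First, for every totally bounded space we define a family of regret curves $F_B(v)$ (Section 4). Here $v$ bounds the variance, and $B$ is the regret that the learner accepts on deterministic environments. In dimension $d$,
$$
F_B(v)\asymp B+v^{\frac1{d+2}}K^{\frac{d+1}{d+2}}+K\min\Big\{B^{-\frac1d},\ (v/B)^{\frac1{d+1}}\Big\}. \tag{1}
$$

- Second, we give a model-free algorithm, `CRQ`, that takes $B$ as input and attains $F_B(v)$ for all $v$ simultaneously (Theorem 1). It needs no continuity of the transitions, rewards or variances.

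- Third, we show that *every* algorithm has regret at least a constant times $F_B(v)$, for some $B$ and all $v$ (Theorem 4). This holds for bandits on arbitrary metric spaces, and for finite-action MDPs on arbitrary metric state spaces once the horizon is logarithmic in $K$.

- Lastly, we derive the consequences in dimension $d$ (Corollary 5). Among algorithms that are optimal for stochastic environments, the best deterministic regret is $K^{\max\{(d-1)/d,\ d/(d+2)\}}$. On an interval this is $K^{1/3}$, although polylogarithmic regret is possible when determinism is known.

### 1.2 Technical Overview

We build on an idea of Zhou et al. (2023), which is to split the variance of the estimated value into the variance of the optimal value and a remainder controlled by the estimation error.

Our refinement in space resembles their capped halving of reference errors in time. The estimate on a coarse cell is the reference for its subcells. Fine cells are too numerous to be checked for rare rewards, so their estimates may be wrong. We therefore let each cell lower its reference by *at most a fixed multiple of its radius*. All unreliable levels together then do little more damage than the coarsest of them, and the algorithm never needs to know which levels these are.

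A second difficulty is that the regression targets contain the errors of the next step. An empirical-variance bonus would treat these errors as noise. Instead, we lower an estimate only when a sequential test with truncated increments rejects it. Next-step errors then enter the analysis linearly, with coefficient $1+1/H$.

### 1.3 Paper Overview

Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 defines the variance quantities and the curves $F_B$. Sections 5 and 6 present the upper and lower bounds. The appendix contains the full proofs.

## 2 Related Works

**Regret in metric spaces.** Lipschitz bandits were studied by Kleinberg et al. (2008) and Bubeck et al. (2011). For RL, the closest results are those cited in Section 1, which Table 1 compares with ours. Cao and Krishnamurthy (2020) replace the covering dimension by a zooming dimension. That form of adaptivity concerns gaps rather than noise.

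| Algorithm | Deterministic regret | Stochastic regret | Variance-dependent |
|---|---|---|---|
| Yang et al. (2019) | $K^{\frac{d-1}{d}}$ | not covered | No |
| Song and Sun (2019); Sinclair et al. (2019) | $K^{\frac{d+1}{d+2}}$ | $K^{\frac{d+1}{d+2}}$ | No |
| **`CRQ` (this work)** | $K^{\max\{\frac{d-1}{d},\frac{d}{d+2}\}}$ | $K^{\frac{d+1}{d+2}}$ | **Yes** |

*Table 1: Guarantees in dimension $d\ge1$, omitting horizon and logarithmic factors. The pair of rates in the last row cannot be improved.*

**Variance-dependent results.** Such bounds are known for tabular MDPs (Zanette and Brunskill, 2019; Zhou et al., 2023; Zhang et al., 2024; Zamir et al., 2026) and for linear models (H. Zhao et al., 2023; Q. Zhao et al., 2026). Jia et al. (2024) treat contextual bandits of bounded eluder dimension. Each of these bounds has an additive term at least linear in the size or dimension of the model. On a metric space that size grows with $K$, which is the source of obstacle ①.

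**The cost of adaptation.** Pareto frontiers of regret appear in Lattimore (2015). Locatelli and Carpentier (2018) and Hadiji (2019) study the cost of unknown smoothness. Hadiji and Stoltz (2023) and Genalti et al. (2024) use rare large rewards to show that an unknown range or moment bound is costly for finite-armed bandits. We borrow this device. Our rewards have a known range, however, so the cost vanishes on finite spaces and arises only from the geometry. For simple regret, adapting to the noise range is nearly free (Bartlett et al., 2019).

**Other tools.** Our tests combine the CUSUM recursion (Page, 1954) with betting martingales (Waudby-Smith and Ramdas, 2024). Lowering a $Q$-value only after a successful test recalls delayed $Q$-learning (Strehl et al., 2006). Corrections of geometrically decreasing size are used in algorithmic chaining (Gaillard and Gerchinovitz, 2015). The $(1+1/H)$ recursion is due to Jin et al. (2018).

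## 3 Preliminaries

**Notations.** We write $x^+=\max\{x,0\}$ and $[n]=\{1,\dots,n\}$, and set $\sup\emptyset=0$. The symbol $\widetilde O$ hides powers of $\log(HK)$. We assume $K\ge2$.

**Finite-horizon MDPs.** There are a state space $\mathcal S$, an action space $\mathcal A$ and a horizon $H$. At step $h$, a pair $z=(s,a)\in\mathcal Z=\mathcal S\times\mathcal A$ produces a reward $R\ge0$ and a next state $s'$ from an unknown joint law. The MDP is *deterministic* if all these laws are point masses. The optimal value functions satisfy
$$
Q_h^\star(z)=\mathbb E[R+V^\star_{h+1}(s')],\qquad V_h^\star(s)=\max_aQ_h^\star(s,a),\qquad V^\star_{H+1}=0 .
$$
We make the usual measurability assumptions and assume that an optimal policy exists.

**Conditions for MDPs.** The space $\mathcal Z$ has a known, totally bounded metric $\mathrm{dist}$. Let $N(r)$ be the largest size of an $r$-separated set, meaning a set with pairwise distances at least $r$. We say that $\mathcal Z$ *has dimension $d$* if $N(r)\asymp r^{-d}$ on $(0,1]$. Constants in statements about dimension $d$ may depend on $\mathcal Z$. The following conditions hold throughout.

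**Condition 1.** From any step and state-action pair, and under any policy, the total remaining reward is at most $1$ almost surely.

**Condition 2.** Each $Q_h^\star$ is $1$-Lipschitz.

Other known reward scales and Lipschitz constants are handled by rescaling.

**Performance measure.** In episode $k$, the environment chooses $s_1^k$ and the learner plays a policy $\pi^k$. It visits the pairs $z_h^k=(s_h^k,a_h^k)$ and receives the rewards $R_h^k$. We study
$$
\mathrm{Regret}(K)=\mathbb E\sum_{k=1}^K\big(V_1^\star(s_1^k)-V_1^{\pi^k}(s_1^k)\big).
$$

## 4 Variance Quantities and Regret Curves

**Definition 1.** Let $\sigma_h^2(z)$ be the variance of $R+V_{h+1}^\star(s')$ at $(h,z)$. Define
$$
v^\star=\sup_{h,z}\sigma_h^2(z),\qquad \mathrm{Var}_K^\Sigma=\sum_{k=1}^K\sum_{h=1}^H\sigma_h^2(z_h^k).
$$

These are the per-step variance of Zanette and Brunskill (2019) and the total variance of Zhou et al. (2023). For $v\in[0,1]$, let $\mathcal M(v)$ be the class of MDPs with $v^\star\le v$. The class $\mathcal M(0)$ contains all deterministic MDPs, and $\mathcal M(1)$ contains all MDPs.

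**Definition 2.** With all suprema taken over $r\in(0,1]$, let
$$
B_0=\sup_r\ r\min\{K,N(r)\},
$$
$$
\rho(v)=\sup\{r:\ Kr^2\le vN(r)\},\qquad 
\rho_B(v)=\sup\{r:\ N(r)\min\{1,v/r\}\ge B\}.
$$
For $B\ge B_0$, the *regret curve with budget $B$* is
$$
F_B(v)=B+K\rho(v)+K\rho_B(v).
$$

### 4.1 Interpreting the Three Terms

The quantity $B_0$ is the cost of searching without noise: up to $N(r)$ cells must each be tried once, at a loss of $r$ per trial. The radius $\rho(v)$ is the scale below which $K$ episodes cannot supply the $v/r^2$ samples that each cell needs.

The radius $\rho_B(v)$ accounts for rare rewards. A reward of size $t=\min\{1,v/r\}$ that occurs with probability $r/t$ has mean $r$ and variance at most $v$. Ruling it out takes about $t/r$ trials. In a cell with gap $r$, these trials cost $t$. A learner with deterministic budget $B$ therefore cannot check every cell once $N(r)t\ge B$.

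In dimension $d$, we have $B_0\asymp K^{(d-1)^+/d}$, and $F_B$ is given by (1). On a finite space, $\rho_B\equiv0$ as soon as $B>|\mathcal Z|$.

## 5 Results of the Model-Free Algorithm

We propose `CRQ` (Algorithm 1), short for capped-refinement $Q$-learning. Its input is a budget $B\ge B_0$. We assume $B<K$, since our bounds are trivial otherwise.

**Cells.** Let $r_j=2^{-j}$ and $N_j=N(r_j)$, and let $J$ be the largest $j$ with $r_j>B/K$. For $0\le j\le J$, fix an $r_j$-separated set $Z_j$ of size $N_j$. Every point of $\mathcal Z$ is within $r_j$ of $Z_j$.

Map each point to a nearest point of $Z_J$, that point to a nearest point of $Z_{J-1}$, and so on, with fixed tie-breaking. The points that reach the same element of $Z_j$ form a *cell of level $j$*. The cells are nested. There are at most $N_j$ cells of level $j$, and each has diameter at most $4r_j$. We write $C^\uparrow$ for the parent of $C$. The parent of a level-$0$ cell is the root $\mathcal Z$.

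**Parameters.** Let $M=32H$ and $\iota=\ln(2H^2K^4)$, and define
$$
\tau_j=2Mr_j+\min\Big\{1,\frac B{N_j}\Big\},\qquad 
\mathcal L_j=\Big\{\frac{2^{-i}}{M\tau_j}:\ 0\le i\le\lceil2\log_2K\rceil\Big\},\qquad 
\mathcal U_j=\{0,r_j,2r_j,\dots,1\}.
$$

**Algorithm 1 (`CRQ`).** For every $h$, every cell $C$ of level $j$, and all $u\in\mathcal U_j$ and $\lambda\in\mathcal L_j$, initialize $U_h(C)=1$ and $W_h(C,u,\lambda)=0$. In episode $k=1,\dots,K$:

1. For each $h$, give the root the value $q_h=1$. From coarse levels to fine levels, set
$$
q_h(C)=\min\Big\{q_h(C^\uparrow),\ \max\{U_h(C),\ q_h(C^\uparrow)-2Mr_j\}\Big\}. \tag{2}
$$
2. Let $Q_h^k(z)$ be the value $q_h$ of the level-$J$ cell containing $z$. Let $V_h^k(s)=\max_aQ_h^k(s,a)$ and $V_{H+1}^k=0$.
3. Play greedily with respect to $Q^k$, and form the targets $y_h^k=R_h^k+V_{h+1}^k(s_{h+1}^k)$.
4. For each $h$ and $j$, let $C$ be the level-$j$ cell containing $z_h^k$. For all $u\in\mathcal U_j$ and $\lambda\in\mathcal L_j$, set
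$$
W_h(C,u,\lambda)\leftarrow\Big(W_h(C,u,\lambda)+\ln\big(1+\lambda\max\{u-5r_j-y_h^k,\ -\tau_j\}\big)\Big)^+. \tag{3}
$$
If $W_h(C,u,\lambda)\ge\iota$, *reject* $u$ by setting $U_h(C)\leftarrow\min\{U_h(C),u\}$.

**Algorithm description.** The statistic (3) accumulates evidence that $Q^\star_h$ lies below $u$ on $C$. Unusually large targets are truncated at the scale $\tau_j$. On levels with at most $B$ cells, the tests are valid for any noise. On finer levels they are faster, but valid only when the variance is small. The cap in (2) limits the harm from an invalid test. No variance bound is given to the algorithm.

**Theorem 1.** *For every $B\ge B_0$ and every MDP satisfying Conditions 1 and 2, `CRQ` satisfies*
$$
\mathrm{Regret}(K)\le\widetilde O\Big(H^4B+HK\,\rho\big(\mathbb E[\mathrm{Var}_K^\Sigma]/K\big)+H^3K\rho_B(v^\star)\Big).
$$
*In particular, for all $v\in[0,1]$ simultaneously, its regret on $\mathcal M(v)$ is $\widetilde O(H^4F_B(v))$. The hidden constants are absolute.*

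**Proof sketch.** The full proof is in Appendix B.1. The tests are valid on every level with $r_j>\rho_B(v^\star)$. The caps on the remaining levels form a geometric series, so optimism fails by at most $O(H^2\rho_B(v^\star))$.

To bound overestimation, we charge each visit to the coarsest cell whose error is still large for its level. The cap does not bind at that cell. Hence, while its estimate stays fixed, the test of the next lower value has not rejected. This bounds the errors over that stretch by the next-step errors, the noise and the test threshold. Each cell has only $O(H)$ such stretches, and each visit is charged at most once.

**Corollaries.** We begin with the case of a known variance bound.

**Corollary 2.** *Given $v$, `CRQ` with $B=B_0+K\rho(v)$ has regret $\widetilde O\big(H^4(B_0+K\rho(v))\big)$ on $\mathcal M(v)$.*

The following choices of $B$ need no knowledge of the variance.

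**Corollary 3.** *`CRQ` has the following guarantees, up to factors $\widetilde O(H^4)$.*

*(a) In dimension $d>0$ with $B=\max\{B_0,K^{d/(d+2)}\}$, its regret is at most $K^{(d+1)/(d+2)}$ on all MDPs, and at most $K^{\max\{(d-1)/d,\ d/(d+2)\}}$ on deterministic MDPs.*

*(b) In dimension $d>0$ with $B=\max\{B_0,K^{d/(d+1)}\}$, its regret is at most*
$$
\big(\mathbb E[\mathrm{Var}_K^\Sigma]\big)^{\frac1{d+2}}K^{\frac d{d+2}}+K^{\frac d{d+1}} .
$$

*(c) On a finite space with $B=2|\mathcal Z|$, its regret is at most $\sqrt{|\mathcal Z|\,\mathbb E[\mathrm{Var}_K^\Sigma]}+|\mathcal Z|$.*

Part (a) gives the best of both worlds for $d\ge2$. Part (c) has the form of the known tabular bounds, with a worse dependence on $H$.

## 6 Regret Lower Bounds

We show that the curves $F_B$ describe everything that is achievable. The proofs are in Appendices B.3 and B.4. We cover two families of spaces.

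**Condition 3.** One of the following holds.

(i) There is one state, and $\mathcal A$ is any totally bounded metric space with two points at distance at least $1$.

(ii) $\mathcal S$ is any totally bounded metric space, $2\le|\mathcal A|<\infty$, $H\ge1+\log_2K$, and
$$
\mathrm{dist}((s,a),(s',a'))=\max\{\mathrm{dist}(s,s'),\mathbf 1[a\ne a']\}.
$$

For a given algorithm, let $\mathcal R(v)$ be its worst-case regret on $\mathcal M(v)$. Let $\mathcal R_{\det}$ be its worst-case regret on deterministic MDPs.

**Theorem 4.** *Assume Condition 3. For any algorithm, let $B=48\,\mathcal R_{\det}$. Then $B\ge B_0$, and*
$$
\mathcal R(v)\ge F_B(v)/160\qquad\text{for every }v\in[0,1].
$$

By Theorems 1 and 4, every algorithm is matched by `CRQ` with a single choice of $B$, at all variance levels at once, up to a factor $\widetilde O(H^4)$. By Corollary 2, the minimax regret $\mathcal R^\star(v)$ on $\mathcal M(v)$ is $B_0+K\rho(v)$ up to the same factor.

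**Corollary 5.** *Assume Condition 3, dimension $d>0$ and $H\le\mathrm{polylog}(K)$. The following statements hold up to polylogarithmic factors.*

*(a) Every algorithm satisfies $\mathcal R_{\det}^{1/d}\cdot\mathcal R(1)\gtrsim K$. One algorithm can be minimax optimal for both deterministic and stochastic MDPs if and only if $d\ge2$.*

*(b) If $\mathcal R(v)\lesssim v^{1/(d+2)}K^{(d+1)/(d+2)}+K^\alpha$ for all $v$, then $\alpha\ge d/(d+1)$. So the additive term in Corollary 3(b) is optimal.*

*(c) The smallest achievable value of $\sup_v\mathcal R(v)/\mathcal R^\star(v)$ is*
$$
K^{\frac{\min\{d,\,1/d\}}{d^2+3d+1}} .
$$

The loss in (c) is largest for $d=1$, where it equals $K^{1/5}$.

## 7 Conclusion

We characterized the regret guarantees that are simultaneously achievable across variance levels when $Q^\star$ is Lipschitz. The best of both worlds is possible on finite spaces and in dimension at least two, and impossible in between.

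Our bounds concern expected regret, and we do not claim that their powers of $H$ are optimal. The third term of Theorem 1 uses the largest per-step variance. Whether an average along trajectories can replace it remains open.

## A Technical Lemmas

**Lemma 6 (Ville's inequality).** *A nonnegative supermartingale started at $1$ ever reaches $e^\iota$ with probability at most $e^{-\iota}$.*

**Lemma 7 (Elementary inequalities).**

*(a) $(x-t)^+\le x^2/(4t)$ for $t>0$.*

*(b) $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$.*

*(c) $\mathrm{KL}\big(\mathrm{Ber}(\tfrac12),\mathrm{Ber}(\tfrac12+x)\big)=-\tfrac12\ln(1-4x^2)\le4x^2$ for $|x|\le1/4$.*

**Lemma 8 (CUSUM identity).** *If $W_0=0$ and $W_n=(W_{n-1}+x_n)^+$, then $W_n=\max_{1\le m\le n+1}\sum_{i=m}^nx_i$, where the empty sum is $0$.*

## B Missing Proofs

### B.1 Proof of Theorem 1

**Summary of notations.** A superscript $k$ on $q_h$ or $U_h$ denotes the value used in episode $k$. Let
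$$
\xi_h^k=R_h^k+V_{h+1}^\star(s_{h+1}^k)-Q_h^\star(z_h^k).
$$
Given the history up to $z_h^k$, this variable has mean $0$ and variance $\sigma_h^2(z_h^k)$. Condition 1 gives $|\xi_h^k|\le1$. The targets satisfy
$$
y_h^k=Q_h^\star(z_h^k)+\xi_h^k+(V_{h+1}^k-V_{h+1}^\star)(s_{h+1}^k). \tag{4}
$$

By induction on the level in (2), $q_h^k(C)$ belongs to $\mathcal U_j$ and is nonincreasing in $k$. By Condition 2, $Q_h^\star$ varies by at most $4r_j$ on a cell of level $j$.

For $j\le J$, we have $r_j\min\{K,N_j\}\le B_0\le B<r_jK$. The minimum therefore equals $N_j$, and
$$
r_jN_j\le B,\qquad N_j\tau_j\le3MB. \tag{5}
$$

**Lemma 9 (Approximate optimism).** *Let $\beta=4M\rho_B(v^\star)$. With probability at least $1-1/(HK)$, we have $Q_h^k\ge Q_h^\star-(H-h+1)\beta$ everywhere, for all $h$ and $k$.*

*Proof.* Call level $j$ *reliable* if $r_j>\rho_B(v^\star)$. For such a level, $N_j\min\{1,v^\star/r_j\}<B$. Let $t=\min\{1,B/N_j\}$, so that $t\le\tau_j-r_j$. For $\xi=\xi_h^k$, conditionally on the history up to $z_h^k$,
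$$
\mathbb E\max\{-r_j-\xi,-\tau_j\}=-r_j+\mathbb E\big(\xi-(\tau_j-r_j)\big)^+\le-r_j+\mathbb E(\xi-t)^+\le0 .
$$
The last step has two cases. If $N_j\le B$, then $t=1$ and $(\xi-t)^+=0$. If $N_j>B$, reliability gives $v^\star<r_jt$, and Lemma 7(a) gives $\mathbb E(\xi-t)^+\le r_j/4$.

Fix $h$, an episode $k_0$, a reliable level $j$ and $\lambda\in\mathcal L_j$. Let $C$ be the level-$j$ cell containing $z_h^{k_0}$. The running product of
$$
1+\lambda\max\{-r_j-\xi_h^k,-\tau_j\}
$$
over the episodes $k\ge k_0$ with $z_h^k\in C$ is a positive supermartingale. There are at most $K$ levels and $2K$ values of $\lambda$, so there are at most $2HK^3$ such products. By Lemma 6, they all stay below $e^\iota$ with probability at least $1-1/(HK)$. Assume that this event holds.

We use backward induction on $h$. Suppose that $V_{h+1}^k\ge V_{h+1}^\star-b$ for all $k$, where $b=(H-h)\beta$. Let $C$ be a cell of a reliable level $j$, and let $u\le\sup_CQ_h^\star-b$. At every visit to $C$, (4) gives
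$$
u-5r_j-y_h^k\le-r_j-\xi_h^k .
$$
By Lemma 8, $u$ is never rejected. Hence $U_h^k(C)\ge\sup_CQ_h^\star-b$.

Now follow the cells containing a point $z$, starting from the root. The reliable levels come first. Since (2) gives $q_h^k(C)\ge\min\{q_h^k(C^\uparrow),U_h^k(C)\}$, the value stays at least $Q_h^\star(z)-b$ through these levels. The remaining levels lower it by at most
$$
\sum_{j:\ r_j\le\rho_B(v^\star)}2Mr_j\le\beta .
$$
This completes the induction. ∎

**The level used in the analysis.** Let $w=\mathbb E[\mathrm{Var}_K^\Sigma]/K$ and
$$
\bar\rho=\max\{\rho(w),\ \rho_B(v^\star),\ B/K\}.
$$
If $\bar\rho\ge1$, the theorem is trivial because the regret is at most $K$. Otherwise, let $\ell$ be the largest $j$ with $r_j>\bar\rho$. Then
$$
\ell\le J,\qquad r_\ell\le2\bar\rho,\qquad wN_\ell\le Kr_\ell^2. \tag{6}
$$

Let $\lambda^\star=HN_\ell/(Kr_\ell)$, so that $\lambda^\star\ge1/K$. For $j\le\ell$, let $\lambda_j$ be the largest element of $\mathcal L_j$ that is at most $\lambda^\star$. It exists because $\min\mathcal L_j\le1/(K^2r_j)\le1/K$. Either $\lambda_j=1/(M\tau_j)$ or $\lambda_j>\lambda^\star/2$. So (5) and $N_j\le N_\ell$ give
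$$
N_j/\lambda_j\le3M^2B+2Kr_\ell/H. \tag{7}
$$

Define
$$
D_h=\mathbb E\sum_k(Q_h^k-Q_h^\star)^+(z_h^k),\qquad 
X_h=\mathbb E\sum_k(V_h^k-V_h^\star)^+(s_h^k),\qquad 
\Lambda_h=\mathbb E\sum_k\sigma_h^2(z_h^k).
$$

**Lemma 10 (Error propagation).** *For every $h\in[H]$,*
$$
D_h\le\Big(1+\frac1H\Big)X_{h+1}+22Kr_\ell+4\lambda^\star\Lambda_h+4M(\iota+1)\sum_{j=0}^\ell\frac{N_j}{\lambda_j}.
$$

*Proof.* Fix $h$ and drop it from the notation where possible. Steps 1 and 2 hold on every sample path.

*Step 1: active cells and blocks.* Let $\Delta^k(C)=q^k(C)-\inf_CQ^\star$. A cell of level $j<\ell$ is *settled* in episode $k$ if $\Delta^k(C)\le Mr_j$. A cell of level $\ell$ is settled if $\Delta^k(C)\le0$. A settled cell remains settled. The root counts as settled, and its error is at most $1\le2Mr_0$.

A cell of level $j\le\ell$ is *active* if it is unsettled and all its ancestors are settled. For an active cell,
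$$
0<\Delta^k(C)\le\Delta^k(C^\uparrow)\le2Mr_j,\qquad r_j\le\Delta^k(C)/M+r_\ell. \tag{8}
$$
It follows that
$$
q^k(C^\uparrow)-2Mr_j\le\inf_{C^\uparrow}Q^\star\le\inf_CQ^\star<q^k(C).
$$
Therefore (2) implies $q^k(C)\le U^k(C)$.

For a cell $C$ and a value $q$, the *block* $(C,q)$ is the set of episodes $k$ in which $z_h^k\in C$, the cell $C$ is active, and $q^k(C)=q$. The last two conditions hold on an interval of episodes, so a block consists of consecutive visits to $C$. By (8), each cell has at most $2M$ nonempty blocks.

Each episode lies in at most one block. If it lies in $(C,q)$, then $(Q^k-Q^\star)^+(z_h^k)\le q-\inf_CQ^\star$. If it lies in no block, then its level-$\ell$ cell is settled and $(Q^k-Q^\star)^+(z_h^k)=0$.

*Step 2: one block.* Take a block $(C,q)$ of level $j$, and number its episodes $1,\dots,n$. Write $\Delta=q-\inf_CQ^\star$, $\lambda=\lambda_j$ and $\tau=\tau_j$. Let $\delta_i$ be the value of $(V_{h+1}^k-V_{h+1}^\star)^+(s_{h+1}^k)$ in the $i$-th episode, and set
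$$
a_i=\Delta-10r_j-\delta_i,\qquad x_i=\max\{a_i-\xi_i,-\tau\}.
$$

Since $q>0$, the number $u=q-r_j$ belongs to $\mathcal U_j$. It has not been rejected before the last episode of the block, because $U(C)\ge q$ in that episode. By (4), $u-5r_j-y_i\ge a_i-\xi_i$. Lemma 8 therefore gives
$$
\sum_{i<n}\ln(1+\lambda x_i)\le\iota .
$$
As $\lambda x_i\ge-1/M$, Lemma 7(b) yields
$$
\sum_{i<n}(a_i-\xi_i)\le\sum_{i<n}x_i\le\frac\iota\lambda+\lambda\sum_{i<n}x_i^2. \tag{9}
$$

We have $a_i\le\Delta\le\tau$, so $|\max\{a_i,-\tau\}|\le\min\{\tau,|a_i|\}$. Also $|x_i|\le|\max\{a_i,-\tau\}|+|\xi_i|$. Since $\lambda\tau\le1/M$,
$$
\lambda x_i^2\le\frac2M|a_i|+2\lambda\xi_i^2 .
$$
Next, (8) and $M\ge32$ give
$$
a_i-\frac2M|a_i|\ge\Big(1-\frac2M\Big)\Delta-\Big(1+\frac2M\Big)(10r_j+\delta_i)\ge\Big(1-\frac{13}M\Big)\Delta-11r_\ell-\Big(1+\frac2M\Big)\delta_i .
$$
Thus (9) shows that $\sum_{i<n}f_i\le\iota/\lambda$, where
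$$
f_i=\Big(1-\frac{13}M\Big)\Delta-11r_\ell-\Big(1+\frac2M\Big)\delta_i-\xi_i-2\lambda\xi_i^2 .
$$
For the last episode, $-\xi_n-2\lambda\xi_n^2\le1/(8\lambda)$, so $f_n\le\tau+1/(8\lambda)\le1/\lambda$. Hence
$$
\sum_{i\le n}f_i\le(\iota+1)/\lambda .
$$

*Step 3: summation.* Whether episode $k$ lies in a block is determined before $\xi_h^k$ is drawn. The terms linear in $\xi$, summed over all blocks, therefore have mean zero. Taking expectations and using $\lambda_j\le\lambda^\star$, we obtain
$$
\Big(1-\frac{13}M\Big)D_h\le\Big(1+\frac2M\Big)X_{h+1}+11Kr_\ell+2\lambda^\star\Lambda_h+2M(\iota+1)\sum_{j=0}^\ell\frac{N_j}{\lambda_j}.
$$
The lemma follows from $1-13/M\ge1/2$ and $(M+2)/(M-13)\le1+1/H$. ∎

*Proof of Theorem 1.* Let $G_h=\mathbb E\sum_k\big(V_h^\star(s_h^k)-Q_h^\star(z_h^k)\big)\ge0$. Telescoping the Bellman equation gives $\mathrm{Regret}(K)=\sum_hG_h$.

The policy is greedy, so $V_h^k(s_h^k)=Q_h^k(z_h^k)$. By Lemma 9,
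$$
X_h+G_h=\mathbb E\sum_k\Big[(Q_h^k-Q_h^\star)(z_h^k)+(V_h^\star-V_h^k)^+(s_h^k)\Big]\le D_h+KH\beta+\frac1H .
$$
Combine this with Lemma 10, (7) and $\ell+1=O(\iota)$. We get $X_h+G_h\le(1+1/H)X_{h+1}+E_h$, where
$$
E_h=KH\beta+4\lambda^\star\Lambda_h+O\big(\iota^2(H^3B+Kr_\ell)\big).
$$
Multiply by $(1+1/H)^{h-1}\in[1,3]$ and sum over $h$. Since $X_{H+1}=0$ and $X_1\ge0$, this gives $\sum_hG_h\le3\sum_hE_h$.

By (6), $\lambda^\star\sum_h\Lambda_h=HN_\ell w/r_\ell\le HKr_\ell$. Therefore
$$
\mathrm{Regret}(K)\le O\big(H^3K\rho_B(v^\star)+\iota^2(H^4B+HK\bar\rho)\big),
$$
which is the first claim.

On $\mathcal M(v)$, we have $w\le Hv$ and $\rho_B(v^\star)\le\rho_B(v)$. If $Kr^2\le HvN(r)$, then $r'=r/\sqrt H$ satisfies $Kr'^2\le vN(r')$. So $\rho(w)\le\sqrt H\rho(v)$, and the second claim follows. ∎

### B.2 Proofs of Corollaries 2 and 3

For Corollary 2, it suffices to show that $\rho_B(v)\le B/K$. Suppose that some $r>B/K$ satisfies $vN(r)/r\ge B$. Let $r'=\sqrt{Br/K}$, so that $B/K<r'<r$. Then
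$$
vN(r')\ge vN(r)\ge Br=Kr'^2 .
$$
This gives $r'\le\rho(v)\le B/K$, a contradiction.

For Corollary 3(a), evaluate (1) at $v=1$ and $v=0$. For (b), apply the first bound of Theorem 1 with $K\rho_B(v^\star)\lesssim KB^{-1/d}\le K^{d/(d+1)}$. For (c), use $\rho_B\equiv0$ and $\rho(w)\le\sqrt{w|\mathcal Z|/K}$. ∎

### B.3 Proof of Theorem 4

Fix $r\in(0,1]$, and let $L=\min\{K,N(r)\}$. Condition 3 ensures that $L\ge2$. We first embed a bandit problem into the MDP. Case (ii) adapts the tree construction of Domingues et al. (2021).

**Lemma 11.** *There are a set $\mathcal Z'\subseteq\mathcal Z$ and functions $g_1,\dots,g_L:\mathcal Z'\to[0,1]$, each attaining the value $1$, such that the sets $P_i=\{g_i>0\}$ are disjoint and the following holds.*

*Consider any bandit on $\mathcal Z'$ with rewards in $[0,1/2]$, variances at most $v$, and mean $\mu=c_0+\sum_ic_ig_i$, where $c_1,\dots,c_L\in[0,r/4]$. There is an MDP in $\mathcal M(v)$ in which one episode is one pull of this bandit, with the same regret and no further information. If the bandit is deterministic, so is the MDP.*

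*Proof.* In case (i), let $\mathcal Z'=\mathcal Z$. Take $r$-separated points $z_1,\dots,z_L$, and set $g_i(z)=(1-2\,\mathrm{dist}(z,z_i)/r)^+$. Pay the bandit reward at step $H$ and nothing earlier. Then $Q_H^\star=c_0+\max_ic_ig_i$ is $1$-Lipschitz, and $Q_h^\star$ is constant for $h<H$.

In case (ii), take a largest $r$-separated set of states. If it has more than $K$ elements, keep only $K$ of them. Call the result $T$, and label its elements $0,\dots,n-1$. Let $\mathcal Z'=T\times\mathcal A$, which has at least $L$ elements. Let the $g_i$ be the indicators of $L$ distinct elements.

Every episode starts at state $0$. From $x\in T$, one fixed action leads to $2x+1\bmod n$, and the others lead to $2x\bmod n$. Since $2^{H-1}\ge n$, all of $T$ is reachable at step $H$. On $T$, pay the bandit reward at step $H$ and nothing earlier. The $Q^\star$-values on $T$ lie between $\min\mu$ and $\max\mu$, which differ by at most $r/4$.

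States outside $T$ are never visited, but we must define them so that Condition 2 holds. Let
$$
\widetilde Q_h(s,a)=\min\Big\{\max\mu,\ \min_{x\in T}\big(Q_h^\star(x,a)+\mathrm{dist}(s,x)\big)\Big\}.
$$
This function is $1$-Lipschitz and agrees with $Q_h^\star$ on $T\times\mathcal A$. For $s\notin T$, let $(s,a)$ behave like $(x,a)$ for a minimizing $x$, with the additional deterministic reward $\widetilde Q_h(s,a)-Q_h^\star(x,a)\in[0,r/4]$. Then $Q_h^\star=\widetilde Q_h$ everywhere. The total reward is at most $3/4$, and no variance is added. ∎

Below, $n_i$ is the number of pulls in $P_i$.

*Step 1: deterministic instances.* Let the reward be $(r/4)g_i$, with $i$ uniform in $[L]$. Until the learner pulls a point of $P_i$, it behaves as it would with all rewards zero. So its first $k$ pulls all miss $P_i$ with probability at least $1-k/L$. This gives
$$
\mathcal R_{\det}\ge\frac r4\sum_{k=1}^L\Big(1-\frac kL\Big)=\frac{r(L-1)}8\ge\frac{rL}{16}. \tag{10}
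$$
Taking the supremum over $r$ shows that $B\ge3B_0$. Also, $\mathcal R(v)\ge\mathcal R_{\det}=B/48$ for every $v$.

*Step 2: noisy instances.* Suppose that $Kr^2\le vN(r)$. If $r^2>v$, then $L=K$, and (10) gives $\mathcal R(v)\ge Kr/16$.

Otherwise, $Kr^2\le vL$. Let $x=r/(8\sqrt v)\le1/8$. In instance $i\in[L]$, let the reward be
$$
\frac{\sqrt v}2\,\mathrm{Ber}\Big(\frac12+xg_i\Big),
$$
which has mean $\sqrt v/4+(r/16)g_i$. In instance $0$, replace $g_i$ by $0$. The chain rule for KL divergence, Lemma 7(c) and Pinsker's inequality give
$$
\mathbb E_in_i\le\mathbb E_0n_i+Kx\sqrt{2\,\mathbb E_0n_i}.
$$
Since $\sum_in_i\le K$ and $x^2K/L\le1/64$,
$$
\frac1L\sum_i\mathbb E_in_i\le\frac KL+Kx\sqrt{\frac{2K}L}\le\frac{3K}4 .
$$
Some instance therefore has regret at least $(r/16)(K/4)$. Hence $\mathcal R(v)\ge K\rho(v)/64$.

*Step 3: rare rewards.* Suppose that $tN(r)\ge B$, where $t=\min\{1,v/r\}$. If $Kr<B$, then $\mathcal R(v)\ge B/48\ge Kr/48$. So assume that $Kr\ge B$.

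We have $t\ge r$. Indeed, $t<r$ would give $r\min\{K,N(r)\}\ge B\ge3B_0$, contrary to the definition of $B_0$. It follows that $tL\ge B$, whether $L=N(r)$ or $L=K$.

Let the base instance have the deterministic reward $(r/8)g_1$, and write $\mathbb E_0$ for expectation under it. Every pull outside $P_1$ costs $r/8$, so
$$
\sum_{i\ge2}\mathbb E_0n_i\le\frac{8\mathcal R_{\det}}r=\frac B{6r}\le\frac K6 .
$$
Since $L-1\ge L/2$, some $i\ge2$ satisfies
$$
\mathbb E_0n_i\le\frac B{3rL}\le\frac t{3r}.
$$

The alternative instance agrees with the base instance outside $P_i$. On $P_i$, its reward is
$$
\frac t2\,\mathrm{Ber}\Big(\frac{r\,g_i}{2t}\Big),
$$
which has mean $(r/4)g_i$ and variance at most $tr/8\le v$.

Couple the two runs by giving the learner the same internal randomness. They agree until a nonzero reward appears in $P_i$. This happens with probability at most $\mathbb E_0n_i\cdot r/(2t)\le1/6$. By Markov's inequality, the base run has $n_i\ge K/2$ with probability at most $1/3$.

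So, with probability at least $1/2$, the alternative run makes at least $K/2$ pulls outside $P_i$. Each costs at least $r/8$, and the regret is at least $Kr/32$. Hence $\mathcal R(v)\ge K\rho_B(v)/48$.

The three steps together give $F_B(v)\le(48+64+48)\,\mathcal R(v)$. ∎

### B.4 Proof of Corollary 5

We ignore polylogarithmic factors, including powers of $H$.

(a) Theorem 4 and (1) at $v=1$ give $\mathcal R(1)\gtrsim K\mathcal R_{\det}^{-1/d}$. An algorithm that is optimal for stochastic MDPs therefore has $\mathcal R_{\det}\gtrsim K^{d/(d+2)}$. The deterministic minimax regret is $K^{(d-1)^+/d}$. For $d>0$, the inequality $d/(d+2)\le(d-1)^+/d$ holds exactly when $d\ge2$. In that case Corollary 3(a) attains both rates.

(b) Since $\mathcal R_{\det}\gtrsim1$, we have $\alpha\ge0$. The hypothesis at $v=0$ gives $B\lesssim K^\alpha$ in Theorem 4. At $v=K^{-\alpha/d}$, that theorem gives $\mathcal R(v)\gtrsim K^{1-\alpha/d}$. The hypothesis gives
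$$
\mathcal R(v)\lesssim K^{1-\frac{1+\alpha/d}{d+2}}+K^\alpha .
$$
If $\alpha<d/(d+1)$, both exponents are strictly smaller than $1-\alpha/d$, a contradiction.

(c) By Theorems 1 and 4 and Corollary 2, the optimal ratio is
$$
\inf_{B\ge B_0}\ \sup_{v\in[0,1]}\ \frac{F_B(v)}{B_0+K\rho(v)} .
$$
It suffices to consider $B\lesssim K^{d/(d+1)}$, because beyond that point the first term of $F_B$ dominates the third.

The first term contributes $B/B_0$, attained at $v=0$. The second contributes at most $1$. The ratio of the third term of (1) to the second increases up to $v=B^{-1/d}$ and decreases afterwards. At that point $K\rho(v)\gtrsim K^{d/(d+1)}\gtrsim B_0$. So the supremum is of order
$$
\frac B{B_0}+\Big(KB^{-\frac{d+1}d}\Big)^{\frac1{d+2}} .
$$
Write $\alpha_0=(d-1)^+/d$ and $B=K^{\alpha_0+\gamma}$. The two terms balance when
$$
\gamma\,(d^2+3d+1)=d-(d+1)\alpha_0=\min\{d,1/d\},
$$
and both then have order $K^\gamma$. ∎
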